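\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{url,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Prog}{\mathcal{P}}

\begin{document}
\title{A Short Termination Proof for Polynomial Random Walks
with Lower-Order Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Termination Proof for Polynomial Random Walks}
\institute{}
\maketitle

\begin{abstract}
A probabilistic loop is positively almost-surely terminating (PAST) if its
expected number of iterations is finite. A polynomial random walk is a loop
that adds one of two polynomials in the loop counter to a variable, with
probabilities $p$ and $1-p$, as long as this variable is positive. For
$0<p<1$, Winkler and Kov\'acs proved that such a loop is PAST if its degree
$d$ exceeds the degree of its drift as well as a threshold $d_{\min}(p)$.

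We give a self-contained proof of about one page, which yields
$d_{\min}(p)=0$. For $0<p<1$, $d\geq1$ and drift of degree below $d$, it also
shows that the loop runs for more than $n$ iterations with probability
$O(n^{-d-1/2})$. This exponent is known from first-passage theory, where it is
obtained through Normal approximation. Our proof uses only the first two
moments of a stopped sum and the convergence of $\sum n^{-3/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A loop that flips coins may halt with probability one and still have infinite
expected running time, as the fair random walk with steps $\pm1$ does. Positive
almost-sure termination (PAST) is the stronger requirement that the expected
running time be finite. \emph{This paper gives an elementary proof of PAST for
random walks whose steps grow polynomially and whose drift is of lower order.}

The usual certificates of PAST are ranking supermartingales~\cite{CS13,FH15}.
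Winkler and Kov\'acs~\cite{WK25} observed that none was known even for the
small loop in Figure~\ref{fig:example}, where $a\oplus_p b$ evaluates to $a$
with probability $p$ and to $b$ otherwise. They placed this loop in the class
of \emph{polynomial random walks}. Their main
theorem~\cite[Theorem~2]{WK25} says that such a walk is PAST once its degree
exceeds that of its drift and a threshold $d_{\min}(p)$. The proof groups the
steps into blocks, approximates each block by a Normal variable, and carries
bounds on distribution functions from block to block. A numerically computed
certificate is then used to cover Figure~\ref{fig:example}.

\begin{figure}[t]
\begin{algorithmic}
\State $n\gets0$; \ $s\gets0$
\While{$s\geq0$}
  \State $n\gets n+1$
  \State $s\gets (s-n+3)\oplus_{1/2}(s+n+5)$
\EndWhile
\end{algorithmic}
\caption{The motivating loop of~\cite{WK25}.}
\label{fig:example}
\end{figure}

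\paragraph{Our approach.}
We subtract the mean from the walk and view the result as a fair game. If the
steps have degree $d$ and the drift has smaller degree, then a player who
leaves at a time $k$ no later than the termination time $T$ has lost at most
$O(k^d)$. By time $n$, however, the game fluctuates on the larger scale
$n^{d+1/2}$. The textbook gambler's ruin argument~\cite[Chapter~17]{LPW09}
bounds the probability of surviving by the ratio of the expected loss to this
scale:
\[
 \Prob(T>n)\;\leq\;\mathrm{const}\cdot
 \frac{\E\big(\min\{T,n\}^d\big)}{n^{d+1/2}} .
\]
The numerator is unknown, but it increases with $n$ only on the event $T>n$,
whose probability has just been bounded. It therefore grows by a factor of at
most $1+O(n^{-3/2})$ per iteration, and so it stays bounded. For $d\geq1$ this
gives PAST.

\paragraph{Our contributions.}
What we contribute is the proof. The exponent $d+\frac12$ already follows, for
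nondegenerate walks, from deeper results of Denisov, Sakhanenko and
Wachtel~\cite{DSW18}; Section~\ref{sec:related} compares the arguments.
Our steps are as follows.\footnote{Appendix~\ref{app:proofs} contains the
complete proof. It relies on none of the cited results.}
\begin{itemize}
\item We bound the tail of a stopping time by its own truncated moment, for
martingales with polynomially bounded increments and losses, and we solve the
resulting recursion (Section~\ref{sec:martingales}). No limit theorem,
correlation inequality or program transformation is involved.
\item We deduce the theorem of~\cite{WK25} with $d_{\min}(p)=0$ for all
$0<p<1$, together with the tail bound $O(n^{-d-1/2})$
(Section~\ref{sec:walks}). Figure~\ref{fig:example} is handled by hand.
\end{itemize}

\section{Martingales with Bounded Losses}
\label{sec:martingales}

We first fix the processes under study (Section~\ref{sec:stopped}) and then
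bound their stopping times (Section~\ref{sec:tail}). We write $\Prob$ for
probability, $\E$ for expectation, and $a\wedge b$ for $\min\{a,b\}$. For the
definitions of martingales and stopping times, see~\cite{Dur19}.

\subsection{Stopped Sums}
\label{sec:stopped}

Throughout this section, $D_1,D_2,\dots$ are random variables adapted to a
filtration $(\mathcal F_k)_{k\geq0}$, and $v_1,v_2,\dots\geq0$ are numbers,
such that
\[
 \E(D_k\mid\mathcal F_{k-1})=0
 \qquad\text{and}\qquad
 \E(D_k^2\mid\mathcal F_{k-1})\geq v_k .
\]
The case to keep in mind is that of independent centered variables with
variances $v_k$. Put $M_0=0$,
\[
 M_n=D_1+\dots+D_n,\qquad \sigma_n=\sqrt{v_1+\dots+v_n}.
\]
Let $T\geq1$ be a stopping time, possibly infinite. We assume that there are
real constants $C,d>0$ such that, for every $k\geq1$,
\begin{equation}\label{eq:bounds}
 |D_k|\leq Ck^d,
 \qquad\text{and}\qquad
 M_k\geq-Ck^d\ \text{ whenever } k\leq T .
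\end{equation}
Our only probabilistic tool is optional stopping, in the form of Wald's
relations: every bounded stopping time $\tau\geq1$ satisfies
\begin{equation}\label{eq:wald}
 \E(M_\tau)=0
 \qquad\text{and}\qquad
 \E(\sigma_\tau^2)\leq\E(M_\tau^2).
\end{equation}

\subsection{Tail Bound for $T$}
\label{sec:tail}

Consider the truncated moments
\[
 m_n=\E\big((T\wedge n)^d\big)\leq n^d .
\]
We stop the martingale at time $T\wedge n$, or earlier if its absolute value
reaches $\sigma_n$. Then~\eqref{eq:wald} gives the following inequality.

\begin{lemma}[Ruin inequality]\label{lem:ruin}
Assume~\eqref{eq:bounds}. For every $n\geq1$ with $\sigma_n\geq Cn^d$,
\[
 \Prob(T>n)\leq\frac{8C\,m_n}{\sigma_n}.
\]
\end{lemma}

The difference $m_{n+1}-m_n$ is a multiple of $\Prob(T>n)$.
Lemma~\ref{lem:ruin} is thus a linear recursive inequality for $m_n$, and
solving it yields our general bound.

\begin{theorem}[Moment and tail bound]\label{thm:tail}
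Assume~\eqref{eq:bounds}, and assume that $\sigma_n\geq c\,n^{d+1/2}$ for some
$c>0$ and all large $n$. Then $\E(T^d)<\infty$ and
$\Prob(T>n)=O(n^{-d-1/2})$.
\end{theorem}

\section{Polynomial Random Walks}
\label{sec:walks}

We now recall the programs of~\cite{WK25} and check that, after centering,
they meet the assumptions of Theorem~\ref{thm:tail}.

\subsection{Programming Model}

\begin{figure}[t]
\begin{algorithmic}
\State $n\gets0$; \ $y\gets y_0$
\While{$y>0$}
  \State $n\gets n+1$
  \State $y\gets y+(q_1[n]\oplus_p q_2[n])$
\EndWhile
\end{algorithmic}
\caption{A polynomial random walk $\Prog$.}
\label{fig:walk}
\end{figure}

A \emph{polynomial random walk} $\Prog$ is a loop as in Figure~\ref{fig:walk},
with $y_0\in\mathbb R$ and $q_1,q_2\in\mathbb R[n]$. Its \emph{degree} and its
\emph{drift} are
\[
 \deg(\Prog)=\max\{\deg q_1,\deg q_2\}
 \qquad\text{and}\qquad
 \mu=p\,q_1+(1-p)\,q_2 .
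\]
The zero polynomial has degree $-\infty$.

\begin{definition}[Walk and stopping time]
Let $X_1,X_2,\dots$ be independent, with $X_k=q_1[k]$ with probability $p$ and
$X_k=q_2[k]$ otherwise. Put $Y_n=y_0+X_1+\dots+X_n$. The \emph{stopping time}
of $\Prog$ is its number of iterations, $T=\inf\{n\geq0:Y_n\leq0\}$. The
program is \emph{PAST} if $\E(T)<\infty$.
\end{definition}

\subsection{Centering the Walk}

Up to termination, the walk is at most one step below zero. If the drift has
degree less than $d$, then the mean of the walk at time $k$ is $O(k^d)$, which
is again the size of one step. These two facts bound the losses of the
centered walk.

\begin{lemma}[Centered walk]\label{lem:center}
Let $0<p<1$, $y_0>0$, $d=\deg(\Prog)\geq1$ and $\deg\mu<d$. Put
$D_k=X_k-\mu[k]$ and $v_k=\mathrm{Var}(X_k)$. Then~\eqref{eq:bounds} holds for
some $C>0$, and $\sigma_n\geq c\,n^{d+1/2}$ for some $c>0$ and all large $n$.
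\end{lemma}

\subsection{Finite Expected Stopping Time}

Lemma~\ref{lem:center} and Theorem~\ref{thm:tail} together give the main
result.

\begin{theorem}[PAST in every positive degree]\label{thm:main}
Let $\Prog$ be a polynomial random walk with $0<p<1$ and arbitrary initial
value. If $d=\deg(\Prog)\geq1$ and $\deg(p\,q_1+(1-p)\,q_2)<d$, then
\[
 \E(T)<\infty
 \qquad\text{and}\qquad
 \Prob(T>n)=O(n^{-d-1/2}),
\]
where the implied constant depends on $\Prog$. In particular,
\cite[Theorem~2]{WK25} holds with $d_{\min}(p)=0$ for all $0<p<1$.
\end{theorem}

\begin{example}[Figure~\ref{fig:example} by hand]
Since $s$ is an integer, the substitution $y=s+1$ gives a polynomial random
walk with $y_0=1$, $d=1$, $\mu=4$ and $D_k=\pm(k+1)$. For $1\leq k\leq T$ we
have $M_k=Y_{k-1}-(4k-3)+D_k\geq-5k$, so~\eqref{eq:bounds} holds with $C=5$.
Also $\sigma_n^2\geq n^3/3$, so Lemma~\ref{lem:ruin} applies for $n\geq75$.
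As $40\sqrt3<70$, it gives
\[
 m_{n+1}=m_n+\Prob(T>n)\leq(1+70\,n^{-3/2})\,m_n .
\]
From $m_{4901}\leq4901$ and $\sum_{n>4900}n^{-3/2}\leq2/70$ we obtain
$\E(T)\leq4901\,e^2$. We have not tried to optimize this constant. \qed
\end{example}

\paragraph{\bf Higher moments.}
For real $\alpha>0$ we have
$\E(T^\alpha)=\sum_{n\geq0}((n+1)^\alpha-n^\alpha)\,\Prob(T>n)$. Under the
assumptions of Theorem~\ref{thm:main}, this is finite whenever
$\alpha<d+\frac12$.

\section{Tightness and Comparison}
\label{sec:comparison}

\paragraph{\bf The assumptions.}
None of the three assumptions of Theorem~\ref{thm:main} can be dropped. Let
$y_0=1$. For $p=1$, the walk with $q_1=1$ and $q_2=n^d$ meets both degree
conditions for every $d\geq1$ and never stops; the case $p=0$ is symmetric. No
threshold exists for these two values, so $0<p<1$ is implicit
in~\cite{WK25} as well. In degree $0$, the fair walk with steps $\pm1$ has zero
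drift and is not PAST. Finally, the walk with $q_1=q_2=n^d$ violates only the
drift condition and never stops.

\paragraph{\bf The exponents.}
Winkler and Kov\'acs compute exponents for the tail of $T$ with a linear solver
and a genetic algorithm, and they estimate the true exponents by simulation.
Table~\ref{tab:exponents} sets some of their values beside the exponent
$-d-\frac12$, which does not depend on $p$. We ran no experiments of our own.
Their measured values are regression slopes over a finite range of $n$, whereas
our bound is asymptotic.

\begin{table}[t]
\caption{Exponents of the tail of $T$. Smaller exponents give stronger bounds.}
\label{tab:exponents}
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
$d$ & $p$ & measured in~\cite{WK25} & bound of~\cite{WK25}
 & Theorem~\ref{thm:main}\\
\hline
$1$ & $0.5$   & $-1.508$ & $-1.1189$ & $-1.5$\\
$2$ & $0.5$   & $-2.442$ & $-1.8639$ & $-2.5$\\
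$3$ & $0.5$   & $-3.448$ & $-2.5971$ & $-3.5$\\
$3$ & $0.001$ & $-3.562$ & $-1.359$  & $-3.5$\\
$5$ & $0.5$   & $-4.588$ & $-4.0843$ & $-5.5$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

Polynomial random walks and the threshold theorem are due to Winkler and
Kov\'acs~\cite{WK25}. Their proof combines a program transformation with the
Berry--Esseen theorem, Hoeffding and Chernoff bounds, sub-Gaussian estimates
under repeated conditioning, and inductive bound sets. Our proof needs none of
these.

In probability theory, $\Prob(T>n)$ is studied as a survival probability.
Aurzada and Baumgarten~\cite{AB11} found the exponent $d+\frac12$ for centered
i.i.d.\ steps with exponential moments, multiplied by increasing weights of
order $n^d$. Their upper bound uses the Koml\'os--Major--Tusn\'ady coupling.
The closest result to ours is that of Denisov, Sakhanenko and
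Wachtel~\cite[Theorem~2]{DSW18}, who treat independent steps and moving
boundaries by means of the functional central limit theorem. Applied with the
boundary $-\E(Y_n)$, it gives $\Prob(T>n)=n^{-d-1/2+o(1)}$ for the walks of
Theorem~\ref{thm:main}, provided every step has positive variance and
$\Prob(T>n)>0$ for all $n$. For those walks it already implies PAST, and it
shows that our exponent cannot be improved.

If only an upper bound is wanted, the shortest route we know in that literature
is~\cite[Lemma~2]{DSW20}. It combines a correlation
inequality~\cite[Lemma~25]{DSW18} with the Berry--Esseen theorem to bound
$\Prob(T>n)$ by a multiple of $\E(Y_n\mathbf 1_{T>n})/\sigma_n$. The growth of
this expectation must then be controlled separately. Ott and
Velenik~\cite[Lemmas~3.7 and~3.8]{OV25} likewise use the FKG inequality and
Normal approximation, for steps with uniformly bounded fourth moments.
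Lemma~\ref{lem:ruin} replaces both tools by one chain of second-moment
inequalities, and it does not even require independent steps. In return, we
obtain no lower bounds or exact asymptotics.

The ingredients of our proof are classical. Stopping at an auxiliary height and
comparing two moments is the standard way to bound hitting times of nonnegative
martingales~\cite[Chapter~17]{LPW09}, and Lemma~\ref{lem:ruin} is akin to
Burkholder's weak-type inequality for the square function~\cite{Bur66}.
Martingale methods for moving boundaries were developed by
Novikov~\cite{Nov81}. Our last step is a discrete Gr\"onwall argument; a
similar convergent product, over dyadic times, appears in~\cite{DSW18b}. What
makes the combination short is that the initial value, the drift and the
overshoot are all absorbed into the single quantity $m_n$, for which the ruin
inequality is already a recursion.

\section{Conclusions}

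A polynomial random walk with $0<p<1$, positive degree and drift of smaller
degree is PAST, so the degree threshold of~\cite{WK25} can be taken to be zero.
The reason is that the fluctuations of the centered walk exceed its possible
losses by a factor of order $\sqrt n$. One stopping argument and one recursion
turn this gap into a proof. Obtaining tight numerical bounds on $\E(T)$ remains
a separate task.

\begin{thebibliography}{99}

\bibitem{AB11}
Aurzada, F., Baumgarten, C.: Survival probabilities of weighted random walks.
arXiv:1101.4857 (2011)

\bibitem{Bur66}
Burkholder, D.L.: Martingale transforms. Ann. Math. Statist. \textbf{37},
1494--1504 (1966)

\bibitem{CS13}
Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with
martingales. In: CAV 2013. Springer (2013)

\bibitem{DSW18}
Denisov, D., Sakhanenko, A., Wachtel, V.: First-passage times for random walks
with non-identically distributed increments. Ann. Probab. \textbf{46}(6),
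3313--3350 (2018). arXiv:1611.00493

\bibitem{DSW18b}
Denisov, D., Sakhanenko, A., Wachtel, V.: First-passage times over moving
boundaries for asymptotically stable walks. arXiv:1801.04136 (2018)

\bibitem{DSW20}
Denisov, D., Sakhanenko, A., Wachtel, V.: First-passage times for random walks
in the triangular array setting. arXiv:2005.00240 (2020)

\bibitem{Dur19}
Durrett, R.: Probability: Theory and Examples, 5th edn. Cambridge University
Press (2019)

\bibitem{FH15}
Ferrer Fioriti, L.M., Hermanns, H.: Probabilistic termination: soundness,
completeness, and compositionality. In: POPL 2015. ACM (2015)

\bibitem{LPW09}
Levin, D.A., Peres, Y., Wilmer, E.L.: Markov Chains and Mixing Times. American
Mathematical Society (2009)

\bibitem{Nov81}
Novikov, A.A.: The martingale approach in problems on the time of the first
crossing of nonlinear boundaries. Trudy Mat. Inst. Steklov. \textbf{158},
130--152 (1981)

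\bibitem{OV25}
Ott, S., Velenik, Y.: Finite-time trajectorial estimates for inhomogeneous
random walks. arXiv:2511.09274 (2025)

\bibitem{WK25}
Winkler, L., Kov\'acs, L.: Positive almost-sure termination of polynomial
random walks. In: QEST+FORMATS 2025, pp. 275--292. Springer (2025).
arXiv:2504.19575

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Martingales with Bounded Losses}

For completeness we recall why~\eqref{eq:wald} holds. If $\tau\leq n$, then
$M_\tau=\sum_{k=1}^nD_k\mathbf 1_{\tau\geq k}$. Since
$\{\tau\geq k\}\in\mathcal F_{k-1}$, the summands are centered and pairwise
orthogonal. Hence $\E(M_\tau)=0$ and
$\E(M_\tau^2)=\sum_k\E(D_k^2\mathbf 1_{\tau\geq k})
\geq\sum_k v_k\Prob(\tau\geq k)=\E(\sigma_\tau^2)$.

\begin{proof}[of Lemma~\ref{lem:ruin}]
Let $\tau$ be the first $k\geq1$ such that $k=T$, $k=n$ or
$|M_k|\geq\sigma_n$. We make three observations.
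\begin{enumerate}
\item[(a)] If $T>n$, then $\tau=n$ or $|M_\tau|\geq\sigma_n$. In both cases
$\sigma_\tau^2+M_\tau^2\geq\sigma_n^2$.
\item[(b)] We always have $|M_\tau|\leq2\sigma_n$, because
$|M_{\tau-1}|<\sigma_n$ and $|D_\tau|\leq Cn^d\leq\sigma_n$.
\item[(c)] Since $\tau\leq T\wedge n$, assumption~\eqref{eq:bounds} gives
$-M_\tau\leq C(T\wedge n)^d$. As $\E(M_\tau)=0$, it follows that
$\E|M_\tau|=2\,\E(\max\{-M_\tau,0\})\leq2Cm_n$.
\end{enumerate}
Using (a), \eqref{eq:wald}, (b) and (c), in this order, we get
\[
 \sigma_n^2\,\Prob(T>n)
 \leq\E(\sigma_\tau^2+M_\tau^2)
 \leq2\,\E(M_\tau^2)
 \leq4\sigma_n\,\E|M_\tau|
 \leq8C\sigma_n m_n .
\]
Now divide by $\sigma_n^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tail}]
For large $n$ we have $\sigma_n\geq c\,n^{d+1/2}\geq Cn^d$, so
Lemma~\ref{lem:ruin} gives
\begin{equation}\label{eq:tail}
 \Prob(T>n)\leq(8C/c)\,n^{-d-1/2}\,m_n .
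\end{equation}
Since $(n+1)^d-n^d=O(n^{d-1})$, there are $K$ and $N$ such that, for all
$n\geq N$,
\[
 m_{n+1}=m_n+\big((n+1)^d-n^d\big)\,\Prob(T>n)
 \leq(1+Kn^{-3/2})\,m_n .
\]
Therefore $\sup_n m_n\leq N^d\exp\big(K\sum_{n\geq N}n^{-3/2}\big)<\infty$. By
monotone convergence, $\E(T^d)=\sup_n m_n$ is finite. The tail bound now
follows from~\eqref{eq:tail}. \qed
\end{proof}

\subsection{Polynomial Random Walks}

\begin{proof}[of Lemma~\ref{lem:center}]
Put $r=q_1-q_2$, so that $q_1=\mu+(1-p)r$ and $q_2=\mu-pr$. Since
$\deg\mu<d=\deg(\Prog)$, the polynomial $r$ has degree exactly $d$. The variable
$D_k$ equals $(1-p)r[k]$ or $-p\,r[k]$. Thus $|D_k|\leq|r[k]|=O(k^d)$, and
\[
 \sigma_n^2=p(1-p)\sum_{k=1}^n r[k]^2
\]
is a polynomial in $n$ of degree $2d+1$ with positive leading coefficient.
Finally, if $1\leq k\leq T$, then $Y_{k-1}>0$, and so
\[
 -M_k=y_0+\sum_{i=1}^{k-1}\mu[i]-Y_{k-1}-D_k
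 \leq y_0+\sum_{i=1}^{k-1}\mu[i]+|r[k]| .
\]
The right-hand side is deterministic, and it is $O(k^d)$ because
$\deg\mu\leq d-1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $y_0\leq0$, then $T=0$. Otherwise $T\geq1$ is a stopping time for the
filtration generated by the $X_k$, and the variables $D_k=X_k-\mu[k]$ are
independent and centered. By Lemma~\ref{lem:center}, Theorem~\ref{thm:tail}
applies. It gives the tail bound and, since $d\geq1$, also
$\E(T)\leq\E(T^d)<\infty$. \qed
\end{proof}

\end{document}
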